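# A Short Convergence Proof for Sparse Basis Selection: Concavity, Sign Patterns, and Affine Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

*An elementary convergence proof is given for the affine scaling algorithm of Kreutz-Delgado and Rao. The diversity measure is assumed to be continuous, sign invariant, and strictly concave on the positive orthant, with compact sublevel sets and a scaling matrix that is positive on the nonzero coordinates. From every feasible start, each nonzero step lowers the measure and the whole sequence converges. The limit is a boundary point of the feasible part of an orthant unless it is reached in finitely many steps. The proof uses one orthogonality relation and the tangent inequality, and needs no general convergence theorem. The original theorem also asserts that the limit is always a local minimum and always a boundary point. Both assertions are false without qualification, even if a null set of starts is discarded. We give counterexamples and show that the local minima are exactly the points that attract all nearby feasible starts.*

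**Keywords:** Sparse Basis Selection; Diversity Measures; Concave Minimization; Affine Scaling; FOCUSS; Reweighted Least Squares.

# 1 INTRODUCTION

Representing a signal by a few vectors from an overcomplete dictionary means finding a sparse solution of

$$Ax=b, \tag{1}$$

where $A$ is $m\times n$ of rank $m<n$. We write $LV(A,b)$ for the set of solutions, which we call *feasible* points, and $\mathcal N(A)$ for the nullspace of $A$. The FOCUSS algorithms [4, 9] seek sparse solutions by lowering a *diversity measure* $d(x)$, such as $\sum_i|x[i]|^p$, through a sequence of weighted least squares problems.

Kreutz-Delgado and Rao [5] extended the method to general measures by factoring the gradient as $\nabla d(x)=\alpha(x)\Pi(x)x$, with $\alpha>0$ scalar and $\Pi$ diagonal. Their main result, Theorem 17 of [5], concerns sign and permutation invariant measures that are strictly concave on the positive orthant, have compact sublevel sets, and satisfy $\Pi>0$. It makes four assertions:

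1. The measure decreases whenever the componentwise absolute value of the iterate changes.
2. The iterates converge to a point $x^*$.
3. The point $x^*$ is on the boundary of the feasible part of some orthant.
4. The point $x^*$ is a local minimizer.

The argument in [5] establishes descent and then appeals to Zangwill's theorem [13]. That theorem speaks only of cluster points, and it requires the update map to be closed. Closedness is delicate at sparse points, where $\Pi$ is infinite and the matrix inverted by the algorithm may lose rank. For the $\ell_p$ measures, a separate convergence analysis using an auxiliary function was given by Xie, He, and Cichocki [12]. We know of no complete earlier proof in the generality of [5].

This paper proves assertions 1 and 2 in that generality, and assertion 3 whenever the limit is not reached in finitely many steps. Assertion 4, and assertion 3 without this proviso, cannot be proved because they are false. We give counterexamples and a correct replacement for assertion 4. The simplification comes from showing directly that *every cluster point maximizes $d$ among the feasible points with its sign pattern*. Strict concavity then leaves finitely many candidates. No limit of the scaling matrix or of the update map is ever taken.

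Several ingredients are known, although each is proved below. The orthogonality relation and the tangent inequality in $|x|$ are equations (43) and (38) of [5], in slightly more general form. Descent through a quadratic upper bound is standard for reweighted least squares [2, 6, 8, 12], and [2] also identifies cluster points by passing to the limit in an orthogonality relation. The passage from vanishing steps and finitely many cluster points to convergence is due to Ostrowski [7]; see [11] for an application to sparse recovery. Gorodnitsky and Rao [4] already distinguished the stable fixed points of FOCUSS from its saddle and unstable ones. Our Theorem 2 is a version of the classical capture theorem [1].

Section 2 sets out the assumptions and two basic relations. Section 3 proves convergence, Section 4 examines the nature of the limit, and Section 5 concludes.

# 2 DIVERSITY MEASURES AND AFFINE SCALING

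The $i$th entry of $x$ is $x[i]$, and the *support* of $x$ is the set of $i$ with $x[i]\ne0$. Absolute values, signs, and inequalities of vectors are taken componentwise, with $\operatorname{sgn}(0)=0$. The closed orthants are $\mathcal Q_l$, and $\mathcal Q_1$ is the positive one.

## 2.1 The Measure and the Algorithm

We assume throughout that $d:\mathsf R^n\to\mathsf R$ has the following properties.

**(A1)** It is continuous, satisfies $d(x)=d(|x|)$, and is strictly concave on $\mathcal Q_1$, hence on every orthant.

**(A2)** At each $x$ it is differentiable as a function of the nonzero coordinates of $x$, and

$$\pi_i(x)\triangleq\frac1{x[i]}\frac{\partial d(x)}{\partial x[i]}>0\qquad\text{whenever } x[i]\neq0 .$$

**(A3)** Every set $\{x: d(x)\le d(x_0)\}$ is compact.

These are the hypotheses of [5] without permutation invariance. Continuity is implicit there, both in the use of the gradient and in the appeal to [13]. The factor $\alpha$ cancels from the algorithm, so we have set it to one.

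Condition (A2) is how "$\Pi(x)>0$ for all $x$" has to be read. A finite $\pi_i$ at $x[i]=0$ would give the concave function $t\mapsto d(|x|+t\mathbf e_i)$, $t\geq 0$, slope zero at $t=0$ and positive slope afterwards, which is impossible. As in equation (41) of [5], the inverse scaling matrix instead has a zero in such a position.

Accordingly, let $D_k=\Pi^{-1}(x_k)$ be diagonal, with entries $1/\pi_i(x_k)$ on the support of $x_k$ and zeros elsewhere. The algorithm is

$$x_{k+1}=D_kA^T(AD_kA^T)^+b,\qquad Ax_0=b. \tag{2}$$

The pseudoinverse is the ordinary inverse whenever the latter exists.

## 2.2 Two Basic Relations

Let $V_k$ be the space of vectors whose support is contained in that of $x_k$. On $V_k$ define an inner product and norm by

$$\langle y,z\rangle_k=\sum_{i:\,x_k[i]\ne0}\pi_i(x_k)\,y[i]\,z[i],\qquad \|y\|_k^2=\langle y,y\rangle_k .$$

The Euclidean norm is written $\|\cdot\|$, without a subscript.

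**Lemma 1** (Orthogonality and the Tangent Bound) *If $x_k$ is feasible, then $x_{k+1}$ is feasible and lies in $V_k$. Moreover, for all $h\in V_k\cap\mathcal N(A)$ and $y\in V_k$,*

$$\langle x_{k+1},h\rangle_k=0, \tag{3}$$

$$d(y)-d(x_k)\;\le\;\langle |x_k|,|y|\rangle_k-\|x_k\|_k^2\;\le\;\tfrac12\left(\|y\|_k^2-\|x_k\|_k^2\right). \tag{4}$$

**Proof.** The vector $b=Ax_k$ is in the range of $AD_k^{1/2}$, which is the range of $AD_kA^T$. Hence $Ax_{k+1}=b$. Writing (2) as $x_{k+1}=D_kA^T\lambda$ gives $x_{k+1}\in V_k$ and $\langle x_{k+1},h\rangle_k=\lambda^TAh=0$.

The restriction of $d$ to $V_k\cap\mathcal Q_1$ is concave, with partial derivatives $\pi_i(x_k)|x_k[i]|$ at $|x_k|$. The first inequality in (4) says that $d(|y|)$ lies below the tangent plane at that point. The second is $2st\le s^2+t^2$, applied to each coordinate. ■

# 3 CONVERGENCE OF THE ALGORITHM

**Definition 1** (Cells and Peaks) *The* cell *of a feasible point $w$ is $C(w)=\{z\in LV(A,b):\operatorname{sgn}z=\operatorname{sgn}w\}$. We call $w$ a* peak *if it maximizes $d$ on $C(w)$.*

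A cell is convex and lies in an orthant, so by strict concavity it has at most one peak. There are therefore at most $3^n$ peaks. A *basic solution*, meaning a feasible point whose support indexes linearly independent columns of $A$, is the only point of its cell and so is a peak.

**Theorem 1** (Descent and Convergence) *Assume (A1)–(A3), and let $x_k$ be generated by (2) from any feasible $x_0$. Then:*

*(a) $d(x_{k+1})<d(x_k)$ whenever $x_{k+1}\ne x_k$.*

*(b) The sequence $x_k$ converges to a peak $x^*$, which is a fixed point of (2).*

*(c) Either $x_k=x^*$ for all large $k$, or $x^*$ has fewer nonzero entries than every $x_k$ and is a boundary point, relative to $LV(A,b)$, of $\mathcal Q_l\cap LV(A,b)$ for some orthant $\mathcal Q_l$.*

**Proof.** *Descent.* The step $s_k=x_k-x_{k+1}$ lies in $V_k\cap\mathcal N(A)$, so (3) gives $\|x_k\|_k^2=\|x_{k+1}\|_k^2+\|s_k\|_k^2$. Taking $y=x_{k+1}$ in (4) yields

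$$d(x_k)-d(x_{k+1})\ge\tfrac12\|s_k\|_k^2, \tag{5}$$

which proves (a). The iterates stay in the compact set $K=\{x:d(x)\le d(x_0)\}$. Thus $d(x_k)$ converges, and $\|s_k\|_k\to0$.

*Every cluster point is a peak.* Let $w$ be a cluster point and let $z\in C(w)$. Far enough along a subsequence tending to $w$, the vector $x_k$ has the signs of $z$ on the support of $z$, and $|z-x_k|\le c|x_k|$ for a constant $c$. (Where $z[i]=0$, any $c\ge1$ will do. Elsewhere $x_k[i]\to w[i]\ne0$.) Hence $z\in V_k$ and $\langle|x_k|,|z|\rangle_k=\langle x_k,z\rangle_k$. By (4), (3), and the Cauchy–Schwarz inequality,

$$d(z)-d(x_k)\le\langle x_k,z-x_k\rangle_k=\langle s_k,z-x_k\rangle_k\le c\,\|s_k\|_k\,\|x_k\|_k . \tag{6}$$

Taking $y=0$ in (4) gives $\|x_k\|_k^2\le d(x_0)-d(0)$. The right side of (6) therefore tends to zero, and $d(z)\le d(w)$.

*Convergence.* If $x_1=x_0$, the sequence is constant. Otherwise put $\delta=d(x_0)-d(x_1)>0$. For $k\ge1$, (4) shows that every $y\in V_k$ with $\|y\|_k^2\le2\delta$ lies in the bounded set $K$. By homogeneity, $\|y\|\le M\|y\|_k$ on $V_k$, with $M$ independent of $k$. Hence $s_k\to0$.

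Suppose some coordinate $x_k[i]$ did not converge. It would cross every level between its lower and upper limits infinitely often, in steps tending to zero. Each such level would then be the $i$th entry of a cluster point. Since there are only finitely many peaks, this is impossible, and $x_k$ converges to a peak $x^*$.

*Peaks are fixed points.* If an iterate $x_k$ is a peak, then $x_k+ts_k\in C(x_k)$ for small $|t|$. The derivative of $d$ along $s_k$, which is $\langle x_k,s_k\rangle_k$, must vanish. Subtracting (3) with $h=s_k$ gives $\|s_k\|_k^2=0$. Applied to the iteration started at $x^*$, this completes (b).

*The boundary.* If some $x_k$ equals $x^*$, so do all later iterates. Otherwise no $x_k$ lies in $C(x^*)$, because $d(x_k)\ge d(x^*)$ and $x^*$ is the unique maximizer on that cell. For large $k$, however, $x_k$ has the signs of $x^*$ on the support of $x^*$. So there is an $i$ with $x^*[i]=0\ne x_k[i]$. Supports never grow, so $x^*$ has fewer nonzero entries than every iterate. An orthant containing this $x_k$ contains $x^*$, but contains none of the feasible points $x^*+t(x^*-x_k)$, $t>0$. This proves (c). ■

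# 4 THE NATURE OF THE LIMIT

## 4.1 Limits That Are Not Local Minima

Both examples below satisfy (A1)–(A3) and are permutation invariant, so they fall under Theorem 17 of [5].

**Example 1** (An Interior Maximum and a Saddle) Take $d(x)=\sum_i|x[i]|^{1/2}$, $A=(1,\dots,1)$, and $b=1$. Then (2) reads

$$x_{k+1}[i]=\frac{|x_k[i]|^{3/2}}{\sum_j|x_k[j]|^{3/2}} .$$

For $n=2$, the point $(\frac12,\frac12)$ is fixed. It is neither a boundary point nor a local minimizer.

For $n=3$, start at $(\frac25,\frac25,\frac15)$. The first two entries remain equal, and $\rho_k=x_k[3]/x_k[1]$ obeys $\rho_{k+1}=\rho_k^{3/2}$. The iterates descend strictly at every step and converge to $(\frac12,\frac12,0)$. This is not a local minimizer, since $d$ is smaller at $(\frac12+t,\frac12-t,0)$ for small $t\ne0$.

These starting points are special. The next example shows that excluding a null set of starts does not rescue assertions 3 and 4.

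**Example 2** (An Interval of Starts Leading to a Maximum) Choose a continuous, positive, strictly decreasing function $\psi$ on $[0,\infty)$ with

$$\psi(t)=\frac1t\quad(1\le t\le5),\qquad \psi(t)=\frac{t}{(t-4)^2}\quad(t\ge12).$$

This is possible because both pieces decrease and $\frac15>\frac3{16}$. Put $\phi(t)=\int_0^t\psi$ and $d(x)=\phi(|x[1]|)+\phi(|x[2]|)$. The function $\phi$ is strictly concave, has positive derivative, and tends to infinity, so (A1)–(A3) hold.

Let $A=(1,2)$ and $b=4$, and take any $x_0=(4+2t,-t)$ with $4\le t\le5$. Then $\pi_1(x_0)=1/(4t^2)$ and $\pi_2(x_0)=1/t^2$. Thus $D_0=t^2\operatorname{diag}(4,1)$, and (2) gives $x_1=(2,1)$. At this point $\nabla d=(\frac12,1)$ is parallel to $A^T$. So $(2,1)$ is the strict maximizer of $d$ on the segment $\mathcal Q_1\cap LV(A,b)$, and the iteration remains there.

## 4.2 Local Minima as Attractors

The correct form of assertion 4 is that a limit is a local minimizer exactly when it attracts its neighbors.

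**Theorem 2** (Local Minima Are the Attractors) *Assume (A1)–(A3). A feasible point $v$ is a local minimizer of $d$ on $LV(A,b)$ iff (2) converges to $v$ from every feasible start sufficiently near $v$. Every such $v$ is a basic solution, and so has at most $m$ nonzero entries.*

**Proof.** If every nearby start $x_0$ leads to $v$, descent gives $d(x_0)\ge d(v)$, so $v$ is a local minimizer.

Conversely, let $v$ be a local minimizer. Choose $r>0$ so that every feasible $y\neq v$ within distance $2r$ of $v$ satisfies $d(y)\ge d(v)$, has the signs of $v$ on the support of $v$, and is not a peak. If $h\in\mathcal N(A)$ and $\|h\|=r$, then $v$ and $v+2h$ share an orthant, so

$$d(v+h)>\tfrac12\big(d(v)+d(v+2h)\big)\ge d(v).$$

The minimum $\mu$ of $d$ on this sphere of feasible points therefore exceeds $d(v)$.

Any feasible $x_0$ near enough to $v$ lies inside the sphere and has $d(x_0)<\mu$. Each $y$ on the segment from $x_k$ to $x_{k+1}$ has $\|y\|_k\le\|x_k\|_k$, so (4) gives $d(y)\le d(x_k)<\mu$. The path through the iterates thus never meets the sphere. Its limit is a peak within distance $r$ of $v$, and must be $v$.

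Finally, if $v$ were not basic, some nonzero $h\in\mathcal N(A)$ would have its support within that of $v$. For small $t\neq 0$, strict concavity would give $d(v)>\frac12\big(d(v+th)+d(v-th)\big)$, contradicting local minimality. ■

## 4.3 Discussion

Assumptions (A1)–(A3) hold for the signomial measures of [5] of the form $d(x)=\sum_i\phi(|x[i]|)$, where $\phi(t)=\sum_j\omega_jt^{p_j}$, $\omega_j>0$, $0<p_j\le1$, and some $p_j<1$. For these measures the limit is a local minimizer iff it is basic, a characterization familiar for $\ell_p$ [3].

Theorem 2 gives one direction. For the other, let $v$ be basic, let $h\in\mathcal N(A)$, and let $h'$ be the part of $h$ outside the support of $v$. Independence of the supporting columns gives $\|h\|=O(\|h'\|)$. In passing from $v$ to $v+h$, the terms of $d$ on the support therefore change by $O(\|h'\|)$. The remaining terms add $\sum_i\phi(|h'[i]|)$, which dominates for small $h$ because $\phi(t)/t\to\infty$ as $t\to0$.

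The Gaussian entropy and the measures with negative exponents are not finite on all of $\mathcal Q_1$, and the $\ell_1$ norm is not strictly concave. They lie outside the hypotheses both here and in Theorem 17 of [5]; see [10] for the $\ell_1$ iteration. Example 2 concerns the general class, and we make no claim about almost every start for a particular measure such as $\ell_p$.

# 5 CONCLUSIONS

Under (A1)–(A3), the affine scaling iteration converges from every feasible start. The tangent bound (4) and the orthogonality relation (3) supply descent, vanishing steps, and the fact that each cluster point is one of finitely many peaks. Unless the limit is reached in finitely many steps, it is a boundary point and is sparser than every iterate. It need not be a local minimizer, and it is one exactly when it attracts all nearby feasible starts.
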